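# Classifier-Free Guidance on Well-Separated Classes: From High Dimension to Finitely Many Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance (CFG) is the standard way of conditioning diffusion models, and it changes the distribution being sampled. For a mixture of two Gaussians, this change is known to disappear in high dimension. We determine what happens when the classes have arbitrary shape. We assume exact scores, a target class of non-vanishing weight, a mild tail condition, and a label that is decided on the same time scale as in the Gaussian case. We prove that stochastic CFG is then within $\varepsilon$, in total variation, of CFG run on the $k$ leading principal components followed by exact conditional sampling of all other coordinates. The number $k$ does not depend on the dimension. We also characterize the "blessing of dimensionality": a class is asymptotically reproduced against every well-separated competitor if and only if its effective rank diverges. For bounded, linearly separated data, the reduction and the sufficiency of diverging effective rank extend to every power-law guidance. Finally, for bounded classes with separated means and flat spectra, the distortion of the deterministic sampler at small positive noise tends to a positive universal constant.

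## 1 Introduction

Diffusion models generate data by reversing a noising process, using a force called the score. To generate from a given class, one usually applies classifier-free guidance (Ho and Salimans, 2022), which adds to the conditional score a multiple of its difference with the unconditional one. The resulting sampler no longer targets the conditional distribution. In low-dimensional mixtures it displaces and narrows the class (Chidambaram et al., 2024; Wu et al., 2024).

Lehman Pavasovic, Verbeek, Biroli and Mézard (2025) asked what CFG generates in high dimension. For two well-separated isotropic Gaussians they found a blessing of dimensionality: guidance acts only until the class is selected, and the dynamics afterwards forgets it. They argued that a family of non-linear guidances shares this property.

An isotropic Gaussian class has no modes or large-scale features for guidance to favor. Real classes have both, and guidance visibly reduces their diversity. Their question therefore remains open for the data that motivated it. We answer it in their scaling regime, without modelling the shape of the classes.

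We make three contributions, all for exact scores in continuous time.

**(1)** We identify the distribution generated by stochastic CFG. Suppose that the class has non-vanishing weight, that the normalized squared norm of the data is uniformly integrable, and that the label is decided by time $\frac12\log(\text{total variance})-O(1)$. Then CFG is close to CFG on a bounded number of principal components, with the remaining coordinates drawn from their true conditional law. The result holds uniformly over bounded non-negative schedules and Lipschitz non-linear guidances.

**(2)** We find the exact scope of the blessing in this regime. It holds against every well-separated competitor if and only if the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ of the class covariance diverges. For bounded classes we also determine, with the sharp constant, how late the label may be decided.

**(3)** For bounded, linearly separated data, we extend the positive results to all power-law guidances. We then show that the blessing needs sampler noise. For bounded classes with separated means and flat spectra, the distortion of the probability-flow sampler at small positive noise tends to a positive constant. This constant depends only on the guidance strength and the class weight.

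## 2 Related work

**Theoretical works on CFG.** Chidambaram et al. (2024), Wu et al. (2024) and Bradley and Nakkiran (2024) established distortion in mixture models. Li, Wang and Qu (2025) described it through means and principal components for Gaussian data. For general data, Jiao, Chen and Li (2025) showed by an Itô calculation that CFG lowers the expected reciprocal class probability. Our Lemma 7 is a calculation of the same kind.

Exact weights relating guided and target laws appear in Skreta et al. (2025), Jiang and Ma (2026) and Metzer et al. (2026). These are path integrals in the full space, and they do not say which features are distorted or when the distortion vanishes. We use the formula of Jiang and Ma for the deterministic sampler.

**CFG variants and low-dimensional samplers.** Our framework includes limited-interval guidance (Kynkäänniemi et al., 2024) and the power-law guidance of Lehman Pavasovic et al. (2025). Jing et al. (2022) proposed running the high-noise part of a diffusion in a subspace, and Karimian et al. (2026) analyze spectral truncation. Wang, Belkin and Wang (2026) steer the high-noise phase with PCA denoisers. Our statement concerns unmodified CFG, and the reduced model keeps the full non-Gaussian law of the retained coordinates.

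**Dynamical regimes and high-dimensional settings.** Biroli et al. (2024) linked the speciation time to the top covariance eigenvalue through a large-time expansion. Ventura et al. (2026) extended the analysis of Lehman Pavasovic et al. to many Gaussian classes by mean-field theory. They found that distortion persists for exponentially many classes. We keep the class weight bounded below and remove Gaussianity, which exposes a different source of distortion: structure inside the class.

## 3 Background and high-level discussion

### 3.1 General setup

Let $X\in\mathbb R^d$ be a data point with $\mathbb E|X|^2<\infty$, and let $B\in\{0,1\}$ indicate whether it belongs to the target class $c$. Write $\pi=\mathbb P(B=1)\in(0,1)$. The *target* $\mu$ and the *competitor* $\nu$ are the laws of $X$ given $B=1$ and $B=0$. The competitor pools all other classes and may overlap the target.

The forward process is $x_t=e^{-t}X+\sqrt{1-e^{-2t}}\,N$, with $N$ standard Gaussian. Let $S_t(x)$ and $S_t(x,c)$ be its unconditional and conditional scores, and put $\delta S_t=S_t(x,c)-S_t(x)$. The guided backward SDE starts from Gaussian noise at $t=\infty$ and uses the score

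$$S_t(x,c)+G_t(\delta S_t),\qquad G_t(v)=\phi_t(|v|)\,v .$$

We call the guidance **$\omega$-admissible**, for $\omega>0$, if $\phi$ is measurable and non-negative and each map $r\mapsto r\phi_t(r)$ is $\omega$-Lipschitz and vanishes at $0$. Then $\phi_t\le\omega$ and $G_t$ is $\omega$-Lipschitz. Standard CFG is $\phi\equiv\omega$. Every schedule with values in $[0,\omega]$ is admissible.

We use the coordinates of stochastic localization (see El Alaoui and Montanari, 2022). Let $s=1/(e^{2t}-1)$ be the signal-to-noise ratio and $Y_s=\sqrt{s(1+s)}\,x_t$. The noised data become

$$Y_s=sX+W_s,$$

with $W$ an independent Brownian motion. Define the denoisers

$$m=\mathbb E[X\mid Y_s],\qquad m_b=\mathbb E[X\mid Y_s,B=b],\qquad u=m_1-m,$$

viewed as functions of $(s,Y_s)$. Then $\delta S_t=\sqrt{s(1+s)}\,u$, and the guided SDE reads

$$dY_s=(m_1+g)\,ds+dW_s,\qquad Y_0=0,\qquad g=\phi_t(|\delta S_t|)\,u. \tag{1}$$

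We write $q$ for the law of its output $\lim_{s\to\infty}Y_s/s$. Without guidance, $q=\mu$.

### 3.2 Connecting speciation to principal components

Regime I of the backward process ends at the speciation time, when the label is decided. Guidance is negligible afterwards. If the total variance is $R^2$ and speciation occurs at $s=O(1/R^2)$, then the trajectory has acquired only $O(1)$ nats of information about the sample by that time. We show that so little information can move the denoiser appreciably only along finitely many principal directions. Under the assumptions stated in Sections 4 and 5, this leads to three results.

**Result I.** Guidance acts on a number of principal components that does not grow with $d$. It acts on them as if the other components did not exist.

**Result II.** A class is reproduced against every well-separated competitor exactly when its effective rank diverges.

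**Result III.** Without sampler noise, the reduction still holds during Regime I, but the blessing fails in total variation.

## 4 CFG in the high-dimensional limit of general distributions

### 4.1 Theoretical framework

The label information still unrevealed at time $s$ is the conditional mutual information

$$J_s=I(B;X\mid Y_s)\le H(B\mid Y_s).$$

For each fixed distribution, $J_s$ decreases to $0$. We consider a family of labelled distributions, in arbitrary dimensions, each with a scale $R>0$. The assumptions are as follows.

- **(H1)** $\pi\ge\pi_0>0$.
- **(H2)** $\mathbb E|X-\mathbb EX|^2\le R^2$, and $|X-\mathbb EX|^2/R^2$ is uniformly integrable over the family.
- **(H3)** $J_{a/R^2}\to0$ as $a\to\infty$, uniformly over the family.

We call the classes *well separated* when (H3) holds. For $R^2\asymp d$, it says that speciation is complete by time $t=\frac12\log d-O(1)$.

For example, suppose that $\mu$ and $\nu$ lie on opposite sides of a slab of width $\Delta$, which we call a *margin* $\Delta$. The associated linear classifier applied to $Y_s/s$ errs with probability at most $e^{-s\Delta^2/8}$. Fano's inequality gives

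$$J_s\le 2e^{-s\Delta^2/16}. \tag{2}$$

Thus (H3) holds if $\Delta\ge\delta R$ for a fixed $\delta>0$. The same argument covers boundedly many competing classes, each with its own slab. It also covers the mixtures $\mathcal N(\pm\vec m,\sigma^2I_d)$ with $|\vec m|^2\asymp d$, where the classification error vanishes as $a,d\to\infty$.

For an orthogonal projection $\Pi$, define the **reduced law** $q^\Pi$ in two steps:

1. Run the same guidance on the projected data $(\Pi X,B)$, using their exact scores, to obtain a point $U$.
2. Draw $X$ from the true conditional law $\mu(\,\cdot\mid\Pi X=U)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}(X)$, and let $\Pi_k$ project onto $k$ leading eigenvectors. For $k\ge d$, set $\Pi_k=I$ and $\lambda_{k+1}=0$.

### 4.2 Key findings: Infinite dimensional limit

**Result I: reduction to finitely many components.**

**Theorem 1.** *Consider a family satisfying (H1)–(H3). For every $\omega,\varepsilon>0$ there is an integer $k$ such that*

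$$\mathrm{TV}\big(q,q^{\Pi_k}\big)\le\varepsilon$$

*for every member of the family and every $\omega$-admissible guidance. The same bound holds for every projection whose range contains that of $\Pi_k$.*

*If $|X-\mathbb EX|\le R$ and the classes have margin $\delta R$, then $k$ can be taken polynomial in $1/\varepsilon$, of degree $O((1+\omega)/\delta^2)$.*

No density, log-concavity or independence of coordinates is required. The distance $\mathrm{TV}(q^{\Pi_k},\mu)$ equals the distortion of the $k$-dimensional sampler. Hence the distortion in dimension $d$ is, up to $\varepsilon$, that of a problem of bounded dimension. In particular, any distortion present in the reduced problem survives as $d\to\infty$.

**Result II: the blessing is governed by effective rank.** For a law $\mu$ with covariance $\Sigma_\mu\ne0$, let $r(\mu)=\operatorname{tr}\Sigma_\mu/\|\Sigma_\mu\|$, where $\|\cdot\|$ is the operator norm.

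**Theorem 2.** *Let $\mu_n$ be laws with $R_n^2=\operatorname{tr}\Sigma_{\mu_n}\in(0,\infty)$, under which $|X-\mathbb EX|^2/R_n^2$ is uniformly integrable. Consider sequences of labelled distributions whose targets are the $\mu_n$, possibly embedded in larger spaces, and which satisfy (H1) and (H3) at scale $R_n$.*

*(a) If $r(\mu_n)\to\infty$, then $\mathrm{TV}(q_n,\mu_n)\to0$ for every such sequence and every $\omega$, uniformly over $\omega$-admissible guidances.*

*(b) Otherwise there is such a sequence, with $\pi=1/2$, margin $R_n$ and one extra dimension, for which standard CFG has $\limsup_n\mathrm{TV}(q_n,\mu_n)>0$ at every $\omega>0$.*

An isotropic Gaussian has $r(\mu)=d$, so (a) includes the blessing of Lehman Pavasovic et al., in total variation. A spectrum proportional to $j^{-1-\eta}$, with $\eta>0$, has bounded effective rank in every dimension and falls under (b).

### 4.3 Key findings: Finite dimensional setting

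Both theorems follow from bounds that need only a finite second moment. Define

$$\mathcal I_s=I\big(B,\Pi Y_s\,;\,(I-\Pi)Y_s\big),\qquad b_\mu(s)=\sup_E\ \mathbb E_\mu\big|\mu(E\mid Y_s)-\mu(E)\big|,$$

where $E$ ranges over Borel sets and $\mathbb E_\mu$ takes $X\sim\mu$. The first quantity measures the coupling to the discarded coordinates. The second measures how well any one bit of a target sample can be predicted at time $s$.

For $\rho,\zeta>0$, put

$$\Psi(\lambda)=s\Big(\lambda\,e^{(\rho\sqrt s+\zeta)^2/2}+\mathbb E\big[|X-\mathbb EX|^2;\,|X-\mathbb EX|>\rho\big]+\rho^2e^{-\zeta^2/2}\Big).$$

Let $\Psi_\mu$ be the same expression with all expectations taken under $\mu$.

**Theorem 3.** *Let $\pi\ge\pi_0$. There is $C=C(\omega,\pi_0)$ such that the following hold for all $s,\rho,\zeta>0$ and all $\omega$-admissible guidances.*

*(a) For every orthogonal projection $\Pi$,*
$$\mathrm{TV}(q,q^\Pi)\le C\,(\mathcal I_s+J_s)^{1/(2+\omega)}.$$

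*(b) If the range of $\Pi$ contains that of $\Pi_k$, then $\mathcal I_s\le2\Psi(\lambda_{k+1})$.*

*(c) We have*
$$\mathrm{TV}(q,\mu)\le C\,\big(b_\mu(s)^2+J_s\big)^{1/(2+\omega)},\qquad b_\mu(s)^2\le4\Psi_\mu(\|\Sigma_\mu\|).$$

*(d) Conversely, suppose $b_\mu(s)\ge\eta>0$. Then there is a competitor in $\mathbb R^{d+1}$, independent of $\omega$, with $\pi=1/2$ and margin $s^{-1/2}$, for which standard CFG has $\mathrm{TV}(q,\mu)\ge c(\omega,\eta)>0$.*

Parts (c) and (d) apply at any scale. They say that guidance is harmless against all competitors precisely when the label is decided before any feature of the sample becomes predictable. For bounded classes we can locate the last time at which this is guaranteed.

**Corollary 4.** *Assume (H1). Suppose that $\mu_n$ is supported within distance $\rho_n$ of its mean and that $r(\mu_n)\to\infty$. Fix $\delta\in(0,2)$. If $J_{s_n}\to0$ at*

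$$s_n=(2-\delta)\,\frac{\log r(\mu_n)}{\rho_n^2},$$

*then $\mathrm{TV}(q_n,\mu_n)\to0$ for $\omega$-admissible guidances. With $2+\delta$ in place of $2-\delta$, the statement is false for standard CFG at every $\omega>0$.*

## 5 Generalized classifier-free guidance

### 5.1 Power-law CFG

The power law $\phi(r)=\omega r^\alpha$, with $\alpha>-1$, is admissible only for $\alpha=0$. For separated classes this restriction can be removed, and $\phi$ may grow arbitrarily fast.

**Theorem 5.** *Let $\phi:(0,\infty)\to[0,\infty)$ be continuous and independent of time, with $\phi(r)=O(r^\alpha)$ as $r\to0$ for some $\alpha>-1$. Set $G(0)=0$. Consider a family with $\pi\ge\pi_0$, $|X-\mathbb EX|\le R$, $R\ge1$ and margin $\delta R$, for a fixed $\delta>0$. Then the output law $q$ is well defined, and:*

*(a) For every $\varepsilon>0$ there is $k$ such that $\mathrm{TV}(q,q^\Pi)\le\varepsilon$ throughout the family. Here $\Pi$ projects onto the span of $k$ leading eigenvectors and the normal of the separating slab.*

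*(b) $\mathrm{TV}(q,\mu)\to0$ along every sequence in the family with $r(\mu)\to\infty$.*

### 5.2 Deterministic sampling

Put $\tau=\sqrt s$ and $z=Y_s/\tau$. The probability-flow sampler with standard CFG is

$$\frac{dz}{d\tau}=m_1+\omega u,\qquad z_0\sim\mathcal N(0,I). \tag{3}$$

Flow matching with Gaussian paths gives the same equation after rescaling. Let $q_s^{\rm ode}$ be the law of $z$ at signal-to-noise ratio $s$. Without guidance it equals $\mu_s$, the law of $\sqrt sX+N$ with $X\sim\mu$.

**Result III: the blessing requires noise.**

**Theorem 6.** *Fix $\omega>0$ and assume $|X-\mathbb EX|\le R$.*

*(a) Center $X$ and let $\pi\ge\pi_0$. For all $a,\varepsilon>0$ there is $k=k(a,\varepsilon,\omega,\pi_0)$ such that, at $s=a/R^2$,*
$$\mathrm{TV}\big(q_s^{\rm ode},\ \bar q_s^{\rm ode}\otimes\mathcal N(0,I)\big)\le\varepsilon .$$
*Here $\bar q_s^{\rm ode}$ is the guided flow law for $(\Pi_kX,B)$, and the Gaussian factor lives on the orthogonal complement.*

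*(b) Fix $\pi\in(0,1)$ and $\delta>0$. Consider a sequence whose class means are at least $\delta R_n$ apart and for which $\|\Sigma_{\mu_n}\|+\|\Sigma_{\nu_n}\|=o(R_n^2)$. For all finite $s_n$ with $s_nR_n^2\to\infty$,*
$$\mathrm{TV}\big(q^{\rm ode}_{s_n},\mu_{s_n}\big)\longrightarrow\kappa(\omega,\pi)>0,$$
*where $\kappa$ depends on nothing else. On the same sequence, the stochastic sampler has $\mathrm{TV}(q_n,\mu_n)\to0$.*

The mixture $\mathcal N(\pm\vec m,\sigma^2I)$ is a two-point law observed at $s=1/\sigma^2$. By (b), the distortion of its final deterministic output tends to $\kappa(\omega,1/2)$ as $|\vec m|/\sigma\to\infty$. The extension of the blessing to flow matching suggested by Lehman Pavasovic et al. can therefore hold only in a weaker sense, such as a vanishing relative shift of the mean.

## 6 Conclusion

Under (H1)–(H3), stochastic CFG in any dimension is close to CFG on finitely many principal components, followed by exact conditional sampling. The blessing of dimensionality is the case in which the target class collapses to a point on those components. Distortion seen in low-dimensional models and exactness seen for high-dimensional Gaussians are thus two cases of one description.

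**Limitations and future work.** We assume exact scores and continuous time, so the results do not explain why guidance improves trained models. Our constants deteriorate as the class weight vanishes, and $k$ can be large when the margin is small. The necessity in Theorem 2 is a worst case over competitors, and a particular competitor may leave a class of small effective rank undistorted. For labels decided by fine details at low noise, Theorem 3 remains valid but need not yield a small subspace.

# Supplementary material

- Section A collects filtering identities and proves two lemmas.
- Section B proves Result I: Theorem 3(a,b) and Theorem 1.
- Section C proves Result II: Theorem 3(c,d), Theorem 2 and Corollary 4.
- Section D proves Theorem 5.
- Section E proves Result III: Theorem 6.

Throughout, $C$ denotes constants depending only on $\omega$ and $\pi_0$.

## A Preliminaries

### A.1 Filtering identities

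Work on the space carrying $(X,B,W)$, with $Y_s=sX+W_s$. Let $(\mathcal F_s)$ be the filtration of $Y$ and put $\mathbb P_1=\mathbb P(\cdot\mid B=1)$. Note that $X=\lim Y_s/s$, so $\mathcal F_\infty=\sigma(X,W)$. Define

$$Z(s,y)=\mathbb E\,e^{\langle X,y\rangle-s|X|^2/2},$$

and define $Z_b$ in the same way given $B=b$.

We use the following standard facts (Liptser and Shiryaev, 2001, Ch. 7).

- The path of $Y$ up to time $s$ has density $Z(s,Y_s)$ with respect to Wiener measure.
- Posteriors of $(X,B)$ given $\mathcal F_s$ depend only on $Y_s$.
- We have $m=\nabla\log Z$ and $d\log Z=m\cdot dY-\frac12|m|^2ds$, and likewise for $Z_b$.
- The process $\beta_s=Y_s-\int_0^sm_1\,dr$ is an $(\mathcal F_s)$-Brownian motion under $\mathbb P_1$.

The class posterior $h_s=\mathbb P(B=1\mid Y_s)=\pi Z_1/Z$ therefore satisfies $u=\nabla\log h$ and

$$d\log h=u\cdot d\beta+\tfrac12|u|^2ds,\qquad h_0=\pi. \tag{4}$$

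For a time interval $T$, write $\|f\|_T^2=\mathbb E_1\int_T|f|^2dr$. From (4),

$$\|u\|^2_{[0,\infty)}\le2\log\frac1\pi,\qquad \|u\|^2_{[s,\infty)}=2\,\mathbb E_1\log\frac{h_\infty}{h_s}\le\frac{2J_s}{\pi}. \tag{5}$$

For the last inequality, note that $h_\infty=\mathbb P(B=1\mid X)$. Thus $J_s$ is the sum of $\pi\,\mathbb E_1\log(h_\infty/h_s)$ and the corresponding term for $B=0$. That term is non-negative by the analogue of (4).

We also use the mismatched estimation identity (Verdú, 2010). If $X$ and $X'$ have finite second moments and denoisers $m$ and $m'$, then

$$\mathrm{KL}\big(\mathrm{Law}(Y_s)\,\|\,\mathrm{Law}(Y'_s)\big)=\tfrac12\int_0^s\mathbb E\,|m-m'|^2(r,Y_r)\,dr. \tag{6}$$

### A.2 The guided measure

Set $p=1+2/\omega$ and $\theta=1-1/p=2/(2+\omega)$. Define

$$L_s=\exp\Big(\int_0^sg\cdot d\beta-\tfrac12\int_0^s|g|^2dr\Big).$$

**Lemma 7.** *For an $\omega$-admissible guidance, $L$ is a $\mathbb P_1$-martingale with $\mathbb E_1L_s^p\le1/\pi$ for all $s\le\infty$. Moreover, every positive variable $L'$ with $\mathbb E_1L'=1$ satisfies*

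$$\tfrac12\mathbb E_1|L_\infty-L'|\le\pi^{-1}\big(\mathbb E_1|\log L_\infty-\log L'|\big)^\theta. \tag{7}$$

*Proof.* By (4) and Itô's formula, the drift of $L^p/h$, divided by $L^p/h$, is

$$\tfrac12\big[(p\phi-1)^2-p\phi^2-1\big]|u|^2=\tfrac12p\phi\big[(p-1)\phi-2\big]|u|^2\le0.$$

So $L^p/h$ is a non-negative supermartingale starting at $1/\pi$. Since $h\le1$, the moment bound holds at all bounded stopping times. Hence $L$ is a martingale bounded in $L^p$.

Since $L_\infty$ and $L'$ have equal means,

$$\tfrac12\mathbb E_1|L_\infty-L'|=\mathbb E_1(L_\infty-L')_+\le\mathbb E_1\big[L_\infty\min(1,|\log L_\infty-\log L'|)\big].$$

Hölder's inequality with exponents $p$ and $1/\theta$ gives (7). ∎

By Girsanov's theorem, $Y$ solves (1) under $\mathbb Q=L_\infty\mathbb P_1$. This solution is unique in law among those along which $m$ and $m_1$ are locally square integrable. In particular, the output exists and

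$$q(dx)=\mathbb E_1[L_\infty\mid X=x]\,\mu(dx). \tag{8}$$

### A.3 Posterior means at high noise

The next lemma truncates the information density, as in channel resolvability (Han and Verdú, 1993).

**Lemma 8.** *Let $X$ have any law with finite second moment. Let $V$ be an orthogonal projection of $X$, let $\lambda=\|\mathbb EVV^\top\|$, and let $|\xi(x,y)|\le1$. For all $\rho,\zeta>0$,*

$$\mathbb E\big|\mathbb E[\xi(X,Y_s)V\mid Y_s]\big|^2\le2\lambda M+2\,\mathbb E[|X|^2;|X|>\rho]+4\rho^2e^{-\zeta^2/2},$$

*where $M=e^{(\rho\sqrt s+\zeta)^2/2}$.*

*Proof.* The posterior has density $F(x,y)=e^{\langle x,y\rangle-s|x|^2/2}/Z(s,y)$ with respect to the prior. Split the conditional expectation according to whether $F\le M$.

For fixed $y$ and any unit vector $e$, Cauchy–Schwarz under the prior gives

$$\big|\mathbb E[\xi\,\langle V,e\rangle F\,1_{F\le M}]\big|^2\le\lambda\,\mathbb E[F^21_{F\le M}]\le\lambda M.$$

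So the first part has squared norm at most $\lambda M$. By Jensen's inequality, the second part has mean square at most $\mathbb E[|X|^2;F(X,Y_s)>M]$.

Given $X$, we have

$$\langle X,Y_s\rangle-\tfrac s2|X|^2=\tfrac s2|X|^2+\sqrt s\,|X|\,N$$

with $N$ standard normal. Hence, if $|X|\le\rho$ and $F>M$, then either $N>\zeta$ or $Z(s,Y_s)<e^{-\zeta^2/2}$. Each of these events has probability at most $e^{-\zeta^2/2}$. For the second, this is because $Z(s,\cdot)$ is the density of $Y_s$ with respect to a probability measure. Therefore

$$\mathbb E[|X|^2;F>M]\le\mathbb E[|X|^2;|X|>\rho]+2\rho^2e^{-\zeta^2/2}.$$

Combine the two parts using $|v+v'|^2\le2|v|^2+2|v'|^2$. ∎

## B Result I: Reduction to principal components

### B.1 Proof of Theorem 3(a)

Write $U=\Pi X$, $V=X-U$, $Y^U=\Pi Y$ and $Y^V=Y-Y^U$. Put $\epsilon=\mathcal I_s+J_s$. We may assume $\epsilon\le1$. A bar denotes an object of the projected model $(U,B)$, evaluated along $Y^U$.

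**Step 1: a common probability space.** The variable $\bar L_\infty$ is a function of $(U,\Pi W)$, and $W$ is independent of $X$. Hence $\mathbb E_1[\bar L_\infty\mid X]=\mathbb E_1[\bar L_\infty\mid U]$. By (8) for the projected model, this is the density $dq^\Pi/d\mu$. Thus

$$\mathrm{TV}(q,q^\Pi)\le\tfrac12\mathbb E_1|L_\infty-\bar L_\infty|.$$

By (7), it suffices to prove

$$\mathbb E_1|\log L_\infty-\log\bar L_\infty|\le C\sqrt\epsilon. \tag{9}$$

**Step 2: after time $s$.** Data processing and the chain rule give

$$\bar J_s=I(B;U)-I(B;Y_s^U)\le I(B;X)-I(B;Y_s)+I(B;Y_s^V\mid Y_s^U)\le\epsilon.$$

By (5) in each model, $\|g\|_{[s,\infty)}$ and $\|\bar g\|_{[s,\infty)}$ are at most $C\sqrt\epsilon$. Itô's isometry, applied in each model's own filtration, yields

$$\mathbb E_1|\log(L_\infty/L_s)|+\mathbb E_1|\log(\bar L_\infty/\bar L_s)|\le C\sqrt\epsilon. \tag{10}$$

**Step 3: the drifts before time $s$.** Let $n=\mathbb E[V\mid Y_r^V]$. The product prior $\mathrm{Law}(U\mid B=b)\otimes\mathrm{Law}(V)$ has denoiser $\bar m_b+n$. Also,

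$$\mathcal I_s=\sum_b\mathbb P(B=b)\,\mathrm{KL}\big(\mathrm{Law}(Y_s\mid B=b)\,\|\,\mathrm{Law}(Y_s^U\mid B=b)\otimes\mathrm{Law}(Y_s^V)\big).$$

Keeping the term $b=1$ and using (6), we get

$$\|m_1-\bar m_1-n\|^2_{[0,s]}\le2\epsilon/\pi.$$

Next apply (6) to $\mathrm{Law}(X)$ and $\mathrm{Law}(U)\otimes\mathrm{Law}(V)$. The divergence is $I(Y_s^U;Y_s^V)\le\epsilon$. Since $\mathbb P_1\le\mathbb P/\pi$,

$$\|m-\bar m-n\|^2_{[0,s]}\le2\epsilon/\pi.$$

The term $n$ cancels when we subtract the two drifts, and it vanishes when we apply $\Pi$. Therefore

$$\|u-\bar u\|_{[0,s]}+\|\Pi m_1-\bar m_1\|_{[0,s]}\le C\sqrt\epsilon. \tag{11}$$

**Step 4: the weights before time $s$.** We have $d\bar\beta=\Pi\,d\beta+(\Pi m_1-\bar m_1)\,dr$, so

$$\log\frac{L_s}{\bar L_s}=\int_0^s(g-\bar g)\cdot d\beta-\int_0^s\bar g\cdot(\Pi m_1-\bar m_1)\,dr-\tfrac12\int_0^s(g-\bar g)\cdot(g+\bar g)\,dr.$$

Admissibility gives $|g-\bar g|\le\omega|u-\bar u|$, and (5) gives $\|g\|_{[0,s]},\|\bar g\|_{[0,s]}\le C$. By Itô's isometry, Cauchy–Schwarz and (11), each of the three terms has $L^1(\mathbb P_1)$ norm at most $C\sqrt\epsilon$. Together with (10), this proves (9). ∎

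### B.2 Proof of Theorem 3(b)

Center $X$, which does not change $\mathcal I_s$. Replacing a marginal by another reference law can only increase the divergence that defines mutual information. Hence

$$\mathcal I_s\le\mathcal K_s:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_s^V\mid B,Y_s^U)\,\|\,\mathcal N(0,sI)\big).$$

Given $(B,Y_s^U)$, the process $Y^V$ is still $rV$ plus an independent Brownian motion. Apply (6) conditionally, with the point mass at zero as the second prior. Then use Jensen's inequality:

$$\mathcal K_s=\tfrac12\int_0^s\mathbb E\big|\mathbb E[V\mid B,Y_s^U,Y_r^V]\big|^2dr\le\tfrac s2\,\mathbb E\big|\mathbb E[V\mid B,Y_s]\big|^2.$$

Apply Lemma 8 with $\xi=1$ to the law of $X$ given $B=b$, and average over $b$. For each $b$,

$$\mathbb P(B=b)\,\big\|\mathbb E[VV^\top\mid B=b]\big\|\le\|\mathbb EVV^\top\|\le\lambda_{k+1}.$$

We obtain

$$\mathcal I_s\le\mathcal K_s\le2\Psi(\lambda_{k+1}). \tag{12}$$

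∎

### B.3 Proof of Theorem 1

Assume $\varepsilon<1$ and let $\epsilon=(\varepsilon/C)^{2+\omega}$, with $C\ge1$ from Theorem 3(a). Choose the parameters in the following order.

1. By (H3), choose $a$ so that $J_s\le\epsilon/2$ at $s=a/R^2$.
2. By (H2), choose $\rho/R$ so that the second term of $2\Psi$ is at most $\epsilon/6$.
3. Choose $\zeta$ so that the third term is at most $\epsilon/6$.
4. Since $s\lambda_{k+1}\le a/(k+1)$, choose $k$ so that the first term is at most $\epsilon/6$.

All choices are uniform over the family. Theorem 3(a,b) gives the claim.

In the bounded case with margin $\delta R$, take $\rho=R$ and

$$a=16\delta^{-2}\log(4/\epsilon),\qquad \zeta^2=2\log(8a/\epsilon),\qquad k=\big\lceil8a\,\epsilon^{-1}e^{(\sqrt a+\zeta)^2/2}\big\rceil.$$

Then (2) and (12) give $J_s+\mathcal I_s\le\epsilon$. Since $\delta\le2$, we have $\zeta^2=O(a)$. Hence $k=e^{O(a)}=(4/\epsilon)^{O(1/\delta^2)}$. ∎

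## C Result II: When is the target reproduced?

For a Borel set $E$, let $f_r=\mathbb P_1(X\in E\mid Y_r)$. Under $\mathbb P_1$ this is a bounded martingale with $df=\nabla f\cdot d\beta$, $f_0=\mu(E)$ and $f_\infty=1_E(X)$.

### C.1 Proof of Theorem 3(c)

Write

$$q(E)-\mu(E)=\mathbb E_1[(L_\infty-L_s)1_E(X)]+\mathbb E_1[L_s(f_s-f_0)].$$

By (5) and Itô's isometry, $\mathbb E_1|\log(L_\infty/L_s)|\le C\sqrt{J_s}$. So (7) bounds the first term by $CJ_s^{\theta/2}$. By Hölder's inequality and Lemma 7, the second is at most $\pi^{-1}b_\mu(s)^\theta$. This proves the first inequality.

For the second, translate so that $\mu$ is centered. Differentiating the posterior gives

$$\nabla f_r=\mathbb E_1[(1_E(X)-f_r)X\mid Y_r].$$

Apply Lemma 8 with $V=X$ and $\xi=1_E-f_r$. Its bound increases with time, so

$$\big(\mathbb E_1|f_s-f_0|\big)^2\le\int_0^s\mathbb E_1|\nabla f_r|^2dr\le4\Psi_\mu(\|\Sigma_\mu\|).\qquad∎$$

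### C.2 Proof of Theorem 3(d)

Choose $E$ with $\mathbb E_1|f_s-f_0|\ge\eta/2$, and put $\Delta=s^{-1/2}$. Identify $\mu$ with $\mu\otimes\delta_0$. Take $\pi=1/2$ and

$$\nu=\mu(\,\cdot\mid E)\otimes\delta_\Delta.$$

Let $Y^0$ be the extra coordinate and put $\mathcal E_r=\exp(\Delta Y^0_r-r\Delta^2/2)$. Then $Z_0/Z_1=f\mathcal E/f_0$, so

$$u=-(1-h)\Big(\frac{\nabla f}{f},\ \Delta\Big),\qquad\frac{1-h}{f}=\frac{\mathcal E}{f_0+f\mathcal E}\ge\frac{\mathcal E}{1+\mathcal E}.$$

Under $\mathbb Q$, the bounded process $f$ therefore has drift $-\omega(1-h)|\nabla f|^2/f\le0$. Localization and monotone convergence give

$$\mu(E)-q(E)\ge\omega\,\mathbb E_{\mathbb Q}[\Lambda_s\Theta],\qquad\Lambda_s=\int_0^s|\nabla f|^2dr,\quad\Theta=\inf_{r\le s}\frac{\mathcal E_r}{1+\mathcal E_r}. \tag{13}$$

Under $\mathbb P_1$, the variable $\Theta\in(0,1)$ is independent of $\Lambda_s$. Its law is universal because $s\Delta^2=1$. Moreover, $\mathbb E_1\Lambda_s=\operatorname{Var}(f_s)\ge\eta^2/4$. Since $\mathbb E_1[\Lambda_s-\Lambda_r\mid\mathcal F_r]\le1/4$,

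$$\mathbb E_1\Lambda_s^2=2\,\mathbb E_1\int_0^s(\Lambda_s-\Lambda_r)\,d\Lambda_r\le1.$$

By the Paley–Zygmund inequality, there is an absolute constant $c_0>0$ such that the event $A=\{\Lambda_s\Theta\ge c_0\eta^2\}$ has $\mathbb P_1(A)\ge c_0\eta^4$.

By (5), $\mathrm{KL}(\mathbb P_1\|\mathbb Q)=\frac12\|g\|^2_{[0,\infty)}\le\omega^2\log2$. Data processing for the indicator of $A$ gives

$$\mathbb P_1(A)\log\frac1{\mathbb Q(A)}\le(1+\omega^2)\log2.$$

Thus $\mathbb Q(A)$ is bounded below in terms of $\omega$ and $\eta$ alone, and (13) finishes the proof. ∎

### C.3 Proof of Theorem 2

(a) Embedding $\mu_n$ in a larger space changes neither $b_{\mu_n}$ nor $\Psi_{\mu_n}$. Take $s=a/R_n^2$, so that $s\|\Sigma_{\mu_n}\|=a/r(\mu_n)\to0$. In Theorem 3(c), let successively $n$, $\zeta$, $\rho/R_n$ and $a$ tend to infinity. The third limit uses uniform integrability, and the fourth uses (H3).

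(b) Pass to a subsequence on which $r(\mu_n)$ is bounded. Center $\mu_n$, let $e_n$ be a leading eigenvector of its covariance, and put $\xi_n=\langle X,e_n\rangle/R_n$. These variables have variances bounded below and uniformly integrable squares. Along a further subsequence, they converge in law to a non-constant variable $\xi$.

Choose a continuity point $x$ of its distribution function with $0<\mathbb P(\xi>x)<1$. At $s=R_n^{-2}$ we have $\langle Y_s,e_n\rangle/\sqrt s=\xi_n+N$. With $\Phi$ the normal distribution function,

$$b_{\mu_n}(R_n^{-2})\ge\operatorname{Cov}\big(1_{\xi_n>x},1_{\xi_n+N>0}\big)\longrightarrow\operatorname{Cov}\big(1_{\xi>x},\Phi(\xi)\big)>0.$$

Theorem 3(d) supplies competitors with margin $R_n$ and distortion bounded below. Outside the subsequence, use $\nu_n=\mu_n\otimes\delta_{R_n}$. By (2), the resulting sequence satisfies (H3). ∎

### C.4 Proof of Corollary 4

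Write $r=r(\mu_n)$, and take $\rho=\rho_n$ and $\zeta=(\log r)^{1/4}$. Since $\|\Sigma_{\mu_n}\|\le\rho_n^2/r$,

$$\Psi_{\mu_n}(\|\Sigma_{\mu_n}\|)\le2\log r\,\big(r^{-\delta/2+o(1)}+e^{-\sqrt{\log r}/2}\big)\to0.$$

Theorem 3(c) gives the first claim.

For sharpness, let $X$ be uniform on the basis vectors $e_1,\dots,e_{2n}$, and let $E=\{e_1,\dots,e_n\}$. Set $\mathbb P(B=1\mid X)=3/4$ on $E$ and $1/4$ elsewhere. Then $\pi=1/2$, $\mu(E^c)=1/4$ and $r(\mu_n)\asymp n$, and we may take $\rho_n\to1$.

At $s=(2+\delta+o(1))\log n$, the coordinate of $Y_s$ indexed by $X$ is $s+O_{\mathbb P}(\sqrt s)$. With probability tending to one, all other coordinates are at most $(1+o(1))\sqrt{2s\log n}$. So the largest coordinate identifies $X$, and

$$J_s\le H(1_E(X)\mid Y_s)\to0.$$

Put $\chi=1+2\omega$. By (4), $h^{-\chi}$ is a local martingale under $\mathbb Q$. It is bounded because $h\in[1/4,3/4]$. Therefore

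$$q(E)\,(4/3)^\chi+q(E^c)\,4^\chi=2^\chi,\qquad\text{so}\qquad q(E^c)=\frac{(3/2)^\chi-1}{3^\chi-1}.$$

This is the slope of a chord of the strictly concave function $x\mapsto x^{\log_3(3/2)}$ between $1$ and $3^\chi$. It equals $1/4$ at $\chi=1$, so it is smaller for $\chi>1$. It does not depend on $n$, so the distortion does not vanish. ∎

## D Power-law guidance: proof of Theorem 5

We show that the guided path law can be approximated in total variation by that of an admissible guidance, uniformly over the family.

We have $|\delta S_t|\le2R\sqrt{s(1+s)}$ and

$$|g|^2\,ds=|G(\delta S_t)|^2\,\frac{ds}{s(1+s)}.$$

Since $|G(v)|=O(|v|^{1+\alpha})$ near zero, $\int_0^s|g|^2dr$ has a deterministic bound for each finite $s$. Novikov's criterion therefore defines the guided law $\mathbb Q$ on path space.

**An envelope for the score difference.** Let $D=m_1-m_0$ and $\ell=\log\frac h{1-h}$. Then $u=(1-h)D$ and $\delta R\le|D|\le2R$. Under $\mathbb Q$,

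$$d\ell=d\Gamma+\big(\tfrac12+\phi\,(1-h)\big)|D|^2ds,$$

where $\Gamma$ is a martingale with $d\langle\Gamma\rangle=|D|^2ds$.

Fix $x>0$ and apply the maximal inequality to $\exp(-\Gamma/2-\langle\Gamma\rangle/8)$. With probability at least $1-e^{-x/2}$, we have $\Gamma_s\ge-x-\langle\Gamma\rangle_s/4$ for all $s$. On this event, $\phi\ge0$ gives

$$\ell_s\ge\ell_0-x+\delta^2sR^2/4.$$

Put $a=sR^2$. Using $1-h\le e^{-\ell}$ and $R\ge1$, we get, at all times,

$$|\delta S_t|\le\psi(a):=2\pi_0^{-1}e^{x}\sqrt{a(1+a)}\;e^{-\delta^2a/4}. \tag{14}$$

The function $\psi$ is bounded, and $\int_0^\infty\psi^{1+\alpha}\,da/a<\infty$.

**Approximation.** The function $r\phi(r)/r^{(1+\alpha)/2}$ extends continuously to $[0,\sup\psi]$ and vanishes at zero. Approximate it within $\eta$ by a non-negative Lipschitz function that vanishes near zero. Multiply by $r^{(1+\alpha)/2}$, and extend the result by a constant beyond $\sup\psi$. This gives an $\omega'$-admissible guidance $G'$, for some finite $\omega'$, with

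$$|G(v)-G'(v)|\le\eta\,|v|^{(1+\alpha)/2}\qquad\text{for }|v|\le\sup\psi.$$

Let $\mathbb Q'$ be its path law. Stop both processes when (14) first fails. By Girsanov's theorem, the relative entropy of the stopped laws is at most $\frac12\eta^2\int_0^\infty\psi^{1+\alpha}\,da/a$. Pinsker's inequality yields

$$\mathrm{TV}(\mathbb Q,\mathbb Q')\le e^{-x/2}+\frac\eta2\Big(\int_0^\infty\psi^{1+\alpha}\frac{da}a\Big)^{1/2}.$$

Choose $x$ and then $\eta$ to make this at most $\varepsilon/3$. The resulting $G'$ depends only on $\phi,\varepsilon,\pi_0$ and $\delta$. Since $\varepsilon$ is arbitrary, the output under $\mathbb Q$ exists almost surely and $q\ll\mu$.

**Conclusion.** A projection that retains the normal of the slab preserves the radius bound and the margin. So the same $G'$ approximates $G$ in the projected model. Theorem 1 for $G'$ and the triangle inequality prove (a).

For (b), note that $\|\Sigma_\mu\|\le R^2/r(\mu)$. Apply Theorem 3(c) to $G'$ with $s=a/R^2$ and $\rho=2R$. Pass to the limit along the sequence, then let $\zeta\to\infty$, and then let $a\to\infty$ using (2). This gives $\limsup\mathrm{TV}(q,\mu)\le\varepsilon/3$ for every $\varepsilon>0$. ∎

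## E Result III: The deterministic sampler

After translation and scaling, assume $\mathbb EX=0$ and $R=1$. In this section we index laws by $\tau=\sqrt s$ and regard $Z,m,h,u$ as functions of $(\tau,z)$. We write $q_\tau$ for the law of the flow (3), and $P_\tau$ for the law of $\tau X+N$.

The denoisers are smooth and bounded by $1$. Their Jacobians equal $\tau$ times a posterior covariance, so they are $\tau$-Lipschitz. Thus (3) defines a flow of diffeomorphisms.

### E.1 The density along a trajectory

Let $w_\tau=dq_\tau/d\mu_\tau$. Along every guided trajectory,

$$w_\tau(z_\tau)=\Big(\frac{h_\tau(z_\tau)}\pi\Big)^{\omega}\exp\Big(-\omega(1+\omega)\int_0^\tau r\,|u(r,z_r)|^2dr\Big)\le\pi^{-\omega}. \tag{15}$$

This is the formula of Jiang and Ma (2026). We include its short derivation in our coordinates.

Let $v=(1+\omega)m_1-\omega m$. For a vector field $F$, put $\mathcal DF=z\cdot F-\operatorname{div}F$. By Liouville's formula, the log-density of $q_\tau$ relative to $\mathcal N(0,I)$ has derivative $\mathcal Dv$ along the flow.

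Differentiating $Z=\mathbb Ee^{\tau\langle X,z\rangle-\tau^2|X|^2/2}$ gives $\mathcal Dm=\partial_\tau\log Z+\tau|m|^2$ and $\nabla\log Z=\tau m$. Along the flow, therefore,

$$\mathcal Dm=\frac{d}{d\tau}\log Z+\tau\,m\cdot(m-v).$$

The same identity holds for $(m_1,Z_1)$. Since $m_1-v=-\omega u$ and $m-v=-(1+\omega)u$,

$$\mathcal Dv=\frac d{d\tau}\big[(1+\omega)\log Z_1-\omega\log Z\big]-\omega(1+\omega)\,\tau|u|^2.$$

Integrate, and divide by the density $Z_1$ of $\mu_\tau$, to obtain (15).

### E.2 Stability in Regime I

**Lemma 9.** *Fix $\tau$. Consider a sequence of pairs of models $(X,B)$ and $(X',B)$, supported in the unit ball, with $\pi\ge\pi_0$. Suppose that*

$$\mathcal K=\mathrm{KL}\big(\mathrm{Law}(B,Y_{\tau^2})\,\|\,\mathrm{Law}(B,Y'_{\tau^2})\big)\to0.$$

*Then $\mathrm{TV}(\mu_\tau,\mu'_\tau)\to0$ and $\mathrm{TV}(q_\tau,q'_\tau)\to0$.*

*Proof.* We have $\mathrm{KL}(\mu_\tau\|\mu'_\tau)\le\mathcal K/\pi$ and $\mathrm{KL}(P_\tau\|P'_\tau)\le\mathcal K$. Pinsker's inequality gives the first claim. By (15),

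$$\mathrm{TV}(q_\tau,q'_\tau)\le\mathbb E_{q_\tau}\min\big(1,|\log w_\tau-\log w'_\tau|\big)+\pi^{-\omega}\,\mathrm{TV}(\mu_\tau,\mu'_\tau).$$

It remains to compare the two factors in (15) under $q_\tau$. We use throughout that $q_r\le\pi^{-\omega}\mu_r\le\pi^{-1-\omega}P_r$.

For the first factor, $h_\tau=\pi\,d\mu_\tau/dP_\tau$. The two relative entropy bounds then give $h_\tau/h'_\tau\to1$ in $q_\tau$-probability.

For the second, draw $z_\tau\sim q_\tau$ and run both flows backward from this point, obtaining $z_r$ and $z'_r$. Then $z_r\sim q_r$. Put

$$e_r=|m_1-m_1'|(r,z_r)+|m-m'|(r,z_r)\le4.$$

By (6), $\mathbb E\int_0^\tau r\,e_r^2\,dr\le C\mathcal K$. Since $e_r$ is bounded, it follows that $\mathbb E\int_0^\tau e_r\,dr\to0$.

The field $v'$ is $(1+2\omega)\tau$-Lipschitz on $[0,\tau]$. Grönwall's inequality gives $\sup_r|z_r-z'_r|\to0$ in probability. Finally,

$$|u(r,z_r)-u'(r,z'_r)|\le e_r+2\tau|z_r-z'_r|,\qquad |u|,|u'|\le2.$$

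Hence the difference of the integrals in (15) tends to zero in probability. ∎

### E.3 The distortion freezes after speciation

**Lemma 10.** *For $\tau\le\tau'<\infty$,*

$$\big|\mathrm{TV}(q_{\tau'},\mu_{\tau'})-\mathrm{TV}(q_\tau,\mu_\tau)\big|\le C\,H(B\mid Y_{\tau^2}).$$

*Proof.* Along a guided trajectory, $\mathrm{TV}(q_\tau,\mu_\tau)=\mathbb E\,(1-1/w_\tau(z_\tau))_+$. The integrand is $1$-Lipschitz in $\log w$. By (15) and $q_r\le\pi^{-\omega}\mu_r$, the difference is at most

$$C\Big(\mathbb E_{\mu_\tau}[-\log h_\tau]+\mathbb E_{\mu_{\tau'}}[-\log h_{\tau'}]+\|u\|^2_{[\tau^2,\infty)}\Big).$$

By (4), each of the three terms is at most $2\,\mathbb E_{\mu_\tau}[-\log h_\tau]$. This is at most $2H(B\mid Y_{\tau^2})/\pi$. ∎

### E.4 Proof of Theorem 6

(a) Take $X'=\Pi_kX$. Its guided flow leaves the orthogonal coordinates unchanged, so $q'_\tau=\bar q_\tau\otimes\mathcal N(0,I)$. The divergence in Lemma 9 is exactly $\mathcal K_s$ from (12). Taking $\rho=1$ and letting first $k$ and then $\zeta$ grow, we see that it tends to zero as $k\to\infty$, uniformly over the models. Lemma 9 applies to every sequence of models, so its conclusion is also uniform.

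(b) **The two-point model.** In one dimension, take target $\delta_0$ and competitor $\delta_{-1}$. Let $F(\tau)$ be the total variation distortion of the flow at time $\tau$. By Lemma 10, $F(\tau)$ has a limit as $\tau\to\infty$, which we call $\kappa(\omega,\pi)$.

Here $\mu_\tau=\mathcal N(0,1)$ and $dz/d\tau=\omega(1-h)>0$. For $\tau\ge1$, therefore,

$$F(\tau)\ge\mathbb P(z_\tau>0)-\tfrac12\ge\mathbb P(z_0\le0<z_1)>0.$$

Thus $\kappa>0$. In any dimension, two points at distance $\Delta$ have distortion $F(\tau\Delta)$.

**Comparison with the two-point model.** Let $X'=\mathbb E[X\mid B]$, and let $\Delta_n\in[\delta,2]$ be the distance between the class means. Fix $\tau$. By (6),

$$\mathcal K=\tfrac12\int_0^{\tau^2}\mathbb E\big|\mathbb E[X-X'\mid B,Y_s]\big|^2ds.$$

Apply Lemma 8 to each centered class, with $\rho=2$. Letting $n\to\infty$ and then $\zeta\to\infty$ shows that $\mathcal K\to0$. By Lemma 9,

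$$\mathrm{TV}(q_\tau,\mu_\tau)-F(\tau\Delta_n)\to0. \tag{16}$$

By Chebyshev's inequality, the nearest-mean classifier applied to $Y_{\tau^2}/\tau^2$ errs with probability at most $4\delta^{-2}(\tau^{-2}+o(1))$. Fano's inequality gives

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}H(B\mid Y_{\tau^2})=0. \tag{17}$$

Apply Lemma 10 with $\tau'=\sqrt{s_n}$, and use (16). Letting first $n$ and then $\tau$ tend to infinity yields the limit $\kappa(\omega,\pi)$.

**The stochastic sampler.** Theorem 3(c) with $\rho=2$ gives $b_{\mu_n}(s)\to0$ for each fixed $s$. Since $J_s\le H(B\mid Y_s)$, the same theorem and (17) give $\mathrm{TV}(q_n,\mu_n)\to0$. ∎
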